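# Optimal Covers for Near-Zero Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The near-zero set of a space of polynomials consists of the points of the unit ball at which all of them are small. Diakonikolas and Kane built learning algorithms for latent variable models on $\varepsilon$-covers of such sets. For degree $d$ and codimension $r$, their covers have $(2dr/\varepsilon)^{O(d^2r^{1/d})}$ points, while their lower bound is $\varepsilon^{-\Omega(dr^{1/d})}$. We close this gap, using tensor contractions with adaptively chosen basis points. We determine (a) the worst-case covering number for all $d$, $r$ and $\varepsilon$, up to an absolute constant in the exponent, (b) the exact power of $1/\varepsilon$, and (c) the noise level up to which these bounds hold. A cover as in (a) can be computed in time polynomial in the size bound and the input.

## 1. Introduction

Kernel PCA [13] and the method of moments both produce a low-dimensional subspace of a feature space. The polynomials orthogonal to this subspace nearly vanish on the objects to be learnt, be they data points or the hidden parameters of a mixture. The learner must then search the set on which these polynomials are small, and the cost of the search is governed by the covering number of that set.

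Diakonikolas and Kane [4] made this into a general learning method. Let $V$ be a space of forms of degree $d$ with codimension $r$, and consider the points of the unit ball at which $|f|\le\delta\|f\|$ for all $f\in V$. For sufficiently small $\delta$, their main theorem constructs an $\varepsilon$-cover of this set with
$$(2dr/\varepsilon)^{O(d^2r^{1/d})}$$
points. From it they derived quasi-polynomial algorithms for several mixture models and for positive ReLU networks. Two questions remain.

**(A)** How large must the cover be? The lower bound in [4] is $\varepsilon^{-\Omega(dr^{1/d})}$, for $d\ll\log r$. At the degree $d\approx\log r$ used in the applications, and for constant $\varepsilon$, the answer could lie anywhere between $r^{\Omega(1)}$ and $r^{O(\log^2r)}$.

**(B)** How large may $\delta$ be? This decides how accurately the subspace has to be estimated.

We answer both with adaptive Gaussian contractions, stated in the language of Király, Kreuzer and Theran [9]: vanishing polynomials are dual to feature spans, and a feature span can be probed by kernel evaluations at freely chosen points outside the data. Let $s$ be the largest integer with $\binom{s+d}{d}\le r$. In the setting of [4], we prove the following.

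**(1)** For all $d$, $r$ and $\varepsilon\le1/2$, the logarithm of the worst-case covering number is
$$\Theta\big(\log r+(s+1)\log(1/\varepsilon)\big).$$
In particular, $(2/\varepsilon)^{O(dr^{1/d})}$ points suffice. This is polynomial in $r$ for $d\approx\log r$ and constant $\varepsilon$. A randomized algorithm finds such a cover. For fixed $d$ and $r$, the optimal power of $1/\varepsilon$ is exactly $s+1$. This answers (A).

**(2)** These bounds hold whenever $\delta\le(c\varepsilon)^d$, where $c$ is an absolute constant. They fail if $c$ is too large a constant. Thus the admissible noise depends neither on $r$ nor on the ambient dimension, which answers (B).

We first explain the mechanism. Precise statements begin in Section 2, and the proofs are in the Appendix.

**Why one subspace does not suffice.** A near-zero set lies close to a linear space of dimension $r$, and in general to no smaller one, as $r$ orthonormal points show. Searching that space takes $\varepsilon^{-r}$ points. To reach the exponent $dr^{1/d}$, we use many subspaces of dimension $m\approx r^{1/d}$.

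**Adaptive basis points.** Let $v$ be a unit vector in the near-zero set. We compute $m$ principal directions and draw a Gaussian basis point $z$ *orthogonal* to them. We then weight the features by their cross-kernel with $z$ and repeat. Suppose that $v$ is far from the principal directions. With probability $e^{-O(m)}$, the weight of $v$ then grows by a factor of order $m$, while the total weight grows only by a constant factor. As $v$ starts with a share of about $1/r$, this cannot happen $d$ times in a row. So one of the principal subspaces is close to $v$ with probability $e^{-O(dm)}$.

**From one scale to all scales.** Affine maps act linearly on feature space, so magnifying a small ball does not increase $r$. A cover of constant accuracy can therefore be refined repeatedly.

**Earlier work.** To our knowledge, the bound of [4] had not been improved. Covering bounds for real varieties [14, 15] are expressed through the dimension, the ambient dimension and the number of components of linear sections. Rank-one tensors in a subspace can be found in polynomial time under genericity assumptions [8], which we do not make. For several of the particular models in [4], polynomial-time algorithms have since been obtained [5, 6, 10, 16]. Our results concern the general problem, and we claim no improvement for those models.

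Isolating a component by Gaussian contractions is a known technique in tensor decomposition [2, 11]. Barak, Kothari and Steurer [3] used reweighting to find approximately rank-one matrices in a subspace of $\mathbb R^{n\times n}$ in time $2^{\tilde O(\sqrt n)}$. For the exact exponent we use Vitushkin's cube counting (see [14]) and a random projection of the kind that Indyk and Naor [7] apply to doubling sets.

## 2. Some properties of near-zero sets

Throughout, $\mathbb B$ is the closed Euclidean unit ball, and constants in $O(\cdot)$ are absolute. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$. A *$\rho$-cover* of $S$ is a set having a point within distance $\rho$ of each point of $S$. The least size of such a cover is $\mathcal N(S,\rho)$. Every maximal $\rho$-separated subset of $S$ is a $\rho$-cover.

### 2.1. Duality of near-zero sets and feature subspaces

Let $d\ge1$, and equip symmetric tensors with the Frobenius scalar product. For $x\in\mathbb R^n$ write $\hat x=(1,x)$. The kernel $(1+\langle x,y\rangle)^d$ has feature space $\mathcal F=\mathrm{Sym}^d(\mathbb R^{n+1})$ and feature map $\Phi(x)=\hat x^{\otimes d}$. As in [9], we identify $f\in\mathcal F$ with the polynomial $f(x)=\langle f,\Phi(x)\rangle$. The *feature rank* of a set is the dimension of the span of its features.

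**Definition 2.1.** (a) The *near-zero set* of a subspace $U\subseteq\mathcal F$ is
$$\mathcal S(U,\delta)=\{x\in\mathbb B:\ \operatorname{dist}(\Phi(x),U)\le\delta\}.$$
(b) For a Euclidean space $E$ and a subspace $U\subseteq\mathrm{Sym}^d(E)$, the *homogeneous near-zero set* is
$$\mathcal C(U,\delta)=\{v\in E:\ \|v\|\le1,\ \operatorname{dist}(v^{\otimes d},U)\le\delta\}.$$

**Proposition 2.2.** (a) (Duality) A point $x\in\mathbb B$ lies in $\mathcal S(U,\delta)$ if and only if $|f(x)|\le\delta\|f\|$ for all $f\in U^\perp$. The same holds for $\mathcal C(U,\delta)$ and forms of degree $d$.

(b) (Linear Maps) For every linear map $A$ we have
$$\operatorname{dist}\big((Av)^{\otimes d},A^{\otimes d}U\big)\le\|A\|^d\operatorname{dist}(v^{\otimes d},U).$$

(c) (Magnification) Let $a\in\mathbb B$ and $0<\rho\le1$. Put $U_{a,\rho}=A^{\otimes d}U$, where $A(y_0,y)=(y_0,(y-y_0a)/\rho)$. If $x\in\mathcal S(U,\delta)$ and $\|x-a\|\le\rho$, then
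$$(x-a)/\rho\in\mathcal S\big(U_{a,\rho},(2/\rho)^d\delta\big).$$

By (a), $\mathcal C(U,\delta)$ is the set studied in [4], with $V=U^\perp$. If $U$ is the principal subspace of uncentered Ideal PCA [9], then $\mathcal S(U,\delta)$ is the part of $\mathbb B$ on which its certifying features have norm at most $\delta$.

### 2.2. The dimension attached to a feature rank

**Definition 2.3.** For $r\ge1$, let $s$ be the largest integer with $\binom{s+d}{d}\le r$. This is the largest dimension of an affine space of feature rank at most $r$. We also put
$$L=\lceil\log_2 2r\rceil,\qquad t_0=\min(d,L),\qquad h=t_0\,r^{1/t_0}.$$

**Proposition 2.4.** (a) We have $s+1\le r\le(2d)^{s+1}$ and $\max(s+1,\ln r)\le dr^{1/d}$.

(b) We have $h\le3(s+1+L)$. If $d\ge L$, then $h\le2L$.

(c) We have $L\le(s+1)\big(9+2\log_2(1+d/L)\big)$.

## 3. Cross-kernels and covering numbers

In this section $U\subseteq\mathrm{Sym}^d(E)$ has dimension at most $r$, and $(u_i)$ is an orthonormal basis of $U$. For a tuple $Z=(z_1,\dots,z_j)$ of basis points in $E$, we write $T[Z]$ for the contraction of a symmetric tensor $T$ with $z_1,\dots,z_j$. Thus
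$$v^{\otimes d}[Z]=\langle v,z_1\rangle\cdots\langle v,z_j\rangle\,v^{\otimes(d-j)},$$
so contraction weights each point by its linear cross-kernel with $Z$.

**Definition 3.1.** (a) The *weight* of $Z$ is $\tau(Z)=\sum_i\|u_i[Z]\|^2$. For $j<d$, the *cross-kernel covariance* $\Sigma(Z)$ is the positive semidefinite matrix with $z^\top\Sigma(Z)z=\tau(Z,z)$.

(b) Given $m\ge1$, *adaptive basis points* are generated as follows. For $j=0,\dots,d-1$, let $W_j$ be spanned by $m$ leading eigenvectors of $\Sigma(z_1,\dots,z_j)$, and draw $z_{j+1}$ from the standard Gaussian distribution on $W_j^\perp$. If $\dim E\le m$, we take $W_j=E$.

Summing over an orthonormal basis of $E$ gives the first of the following facts, and Cauchy–Schwarz gives the second:
$$\operatorname{tr}\Sigma(Z)=\tau(Z),\qquad \|T[Z]\|\le\|T\|\sqrt{\tau(Z)}\quad\text{for }T\in U.\tag{1}$$

**Theorem 3.2.** Let $0<\alpha\le1$, $1\le t\le d$ and $m\ge36\alpha^{-2}r^{1/t}$. Let $v$ be a unit vector with $\operatorname{dist}(v^{\otimes d},U)\le(\alpha/5)^t$. With probability at least $e^{-2mt}$, we have $\operatorname{dist}(v,W_j)\le\alpha$ for some $j<t$.

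Part (a) of the next proposition turns this into a cover of constant accuracy. Part (b) shortens covers when the degree is high, by using the candidates themselves as basis points. For $a\in\mathbb B$ we write $v_a=\hat a/\|\hat a\|$.

**Proposition 3.3.** (a) (Coarse Cover) The unit vectors in $\mathcal C(U,10^{-3d})$ have a $\frac1{10}$-cover with $e^{O(h)}$ points. Algorithm 1 below finds one with probability at least $1-\beta$.

(b) (Thinning) Let $U\subseteq\mathcal F$, $\delta\le e^{-3L}$ and $2L/d\le\rho^2\le1/4$. Put $t=\lceil L/\rho^2\rceil$. Given a finite $\rho$-cover of $\mathcal S(U,\delta)$ inside $\mathbb B$, keep the points $a$ with
$$\tau(v_a,\dots,v_a)\ge e^{-6L}\qquad(t\text{ arguments}),$$
and pass to a maximal $8\rho$-separated subset. The result is a $9\rho$-cover with at most $e^{7L}$ points.

We come to the main result. The input format and the model of computation are specified in Remark 4.1.

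**Theorem 3.4.** There are absolute constants $c,C>0$ with the following properties. Let $U\subseteq\mathcal F$ have dimension at most $r$, let $0<\varepsilon\le1$, and let $\delta\le(c\varepsilon)^d$.

(a) (Covering Number) We have
$$\mathcal N(\mathcal S(U,\delta),\varepsilon)\le M:=r^C(2/\varepsilon)^{C(s+1)}.$$
A randomized algorithm finds an $\varepsilon$-cover with at most $M$ points, with probability at least $0.99$. Its time is polynomial in $M$, $d$ and the size of the input.

(b) (Exact Exponent) We have
$$\mathcal N(\mathcal S(U,\delta),\varepsilon)\le(2dr)^{C(s+1)}\,\varepsilon^{-s}.$$
If $\delta\le\big(c\varepsilon/(dr)^2\big)^d$, then $2dr$ can be replaced by $2d$.

By Proposition 2.4.a, we have $M\le(2/\varepsilon)^{O(dr^{1/d})}$.

**Corollary 3.5.** After a change of the constants, Theorem 3.4 holds for $\mathcal C(U,\delta)$, with $\varepsilon^{-s-1}$ in place of $\varepsilon^{-s}$ in part (b).

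The homogeneous near-zero set in a ball of radius $R$ is $R\cdot\mathcal C(U,\delta/R^d)$. So in that case $\varepsilon$ is replaced by $\varepsilon/R$ in the size bounds, and the conditions on $\delta$ stay the same.

## 4. Computing covers and learning from moments

**Remark 4.1.** (a) We take $U$ in *kernel form*. The input consists of points $p_1,\dots,p_N\in E$ and a matrix $\Gamma\in\mathbb R^{N\times r}$ such that the tensors $u_i=\sum_k\Gamma_{ki}\,p_k^{\otimes d}$ span $U$. Kernel PCA returns this form. An explicitly given subspace can be converted to it by choosing feature-spanning points [9].

(b) The $u_i$ can be made orthonormal using the kernel matrix $(\langle p_k,p_l\rangle^d)$. For $Z=(z_1,\dots,z_j)$, let $\kappa_k=\prod_i\langle p_k,z_i\rangle$ be the row products of the cross-kernel matrix. Then
$$\Sigma(Z)=\sum_{k,l}(\Gamma\Gamma^\top)_{kl}\,\kappa_k\kappa_l\,\langle p_k,p_l\rangle^{d-j-1}\,p_kp_l^\top.$$
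The space $A^{\otimes d}U$ is obtained by replacing each $p_k$ by $Ap_k$. Hence all these operations take time polynomial in $N$, $\dim E$, $r$ and $d$, and no tensor is ever stored.

(c) We count arithmetic operations on real numbers. Symmetric eigendecompositions and random samples are taken to be exact.

### The cover algorithm

> **Algorithm 1** (`coarse`). Computes a cover of constant accuracy.
>
> *Input:* a subspace $U$ of dimension at most $r$, and $\beta\in(0,1)$.
> *Output:* a list of at most $2/p$ points of $E$, with $p$ as in step 1.
>
> 1. Put $\alpha=1/200$, $m=\lceil36\alpha^{-2}r^{1/t_0}\rceil$, $p=t_0^{-1}e^{-2mt_0}(\alpha/2)^m$ and $J=\lceil8p^{-1}\ln(1/(p\beta))\rceil$.
> 2. Repeat $J$ times independently: generate $W_0,\dots,W_{t_0-1}$, choose one of them uniformly, and record a uniform point of its ball of radius $2$.
> 3. Keep the recorded points that have at least $pJ/2$ recorded points within distance $4\alpha$.
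> 4. Output a maximal $8\alpha$-separated subset of the kept points.

> **Algorithm 2** (`halve`). Halves the radius of a cover.
>
> *Input:* a subspace $U\subseteq\mathcal F$, a radius $\rho\le1$, and a list $\mathcal L\subseteq\mathbb B$.
> *Output:* a list of at most $e^{O(h)}|\mathcal L|$ points of $\mathbb B$.
>
> 1. For each $a\in\mathcal L$, run `coarse` on $U_{a,\rho}$.
> 2. For each point $(w_0,w')$ it returns with $w_0\ne0$, output the point of $\mathbb B$ nearest to $a+\rho w'/w_0$.

For $d=O(L)$, the cover in Theorem 3.4.a is obtained by applying `halve` repeatedly to the list $\{0\}$. For larger degrees, we alternate `halve` with thinning.

The learning method of [4] starts from estimated moments of the hidden parameters. In that setting, Theorem 3.4 gives the following.

**Corollary 4.2.** Let $\mu$ be a probability measure on $\mathbb B$, and let $w,\varepsilon\in(0,1]$. Suppose we are given a symmetric matrix $\widehat H$ that is within
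$$\gamma=w(c\varepsilon)^{2d}/3$$
of $H=\int\Phi(x)\Phi(x)^\top d\mu(x)$ in operator norm. With probability at least $0.99$, we can compute an $\varepsilon$-cover of the atoms of mass at least $w$. The time is polynomial in the size of $\widehat H$ and in the following bounds on the size of the cover.

(a) If the support of $\mu$ has feature rank at most a given $r$, the size is at most $M$. This includes every measure supported on $r$ points.

(b) For arbitrary $\mu$, the size is at most $(2/\varepsilon)^{O(d\,w^{-1/d}\varepsilon^{-2})}$.

For $r\ge2$ and $d=\lceil\log_2r\rceil$, both $M$ and $w/\gamma$ are $r^{O(\log(2/\varepsilon))}$, with no separation or non-degeneracy assumption. Part (b) allows the remaining mass to be placed arbitrarily. There the rank is chosen as a function of $\delta$, so the proof needs the admissible noise to be independent of the rank.

## 5. Optimality

Three examples show that the exponent, the dependence on $r$ and the noise level are all necessary.

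**Linear spaces.** Let $U$ be the feature span of $\mathbb R^s\subseteq\mathbb R^n$. Then $\dim U\le r$, and $\mathcal S(U,0)$ contains an $s$-dimensional unit ball. Comparing volumes gives $\mathcal N\ge\varepsilon^{-s}$. In the homogeneous case, $U=\mathrm{Sym}^d(\mathbb R^{s+1})$ gives $\mathcal N\ge\varepsilon^{-s-1}$. This is the example of [4], and it matches the exponents in Theorem 3.4.b and Corollary 3.5.

**Finite sets.** Let $U$ be spanned by the features of $r$ orthonormal points. For $\varepsilon\le1/2$ we get $\mathcal N\ge r$, in either setting. Together with the first example, this shows that
$$\sup_U\ \log\mathcal N(\mathcal C(U,\delta),\varepsilon)=\Theta\big(\log r+(s+1)\log(1/\varepsilon)\big)$$
for $\dim E\ge r$, $\varepsilon\le1/2$ and $0\le\delta\le(c\varepsilon)^d$. The same holds for $\mathcal S(U,\delta)$ when $s\ge1$ and $n\ge r$.

**Too much noise.** Let $U\subseteq\mathcal F$ be the orthogonal complement of $\mathrm{Sym}^d(\mathbb R^n)$. Then $r=\binom{n+d-1}{d-1}$ and $\operatorname{dist}(\Phi(x),U)=\|x\|^d$. Fix $d$ and $\varepsilon\le1/2$, and put $\delta=(2\varepsilon)^d$. Both $\mathcal S(U,\delta)$ and $\mathcal C(U,\delta)$ contain an $n$-dimensional ball of radius $2\varepsilon$, so they need at least $2^n$ points. But $s\le dr^{1/d}$ grows at most like $n^{1-1/d}$, and all our upper bounds are $2^{o(n)}$. Hence, for every degree, the condition $\delta\le(c\varepsilon)^d$ is optimal up to the value of $c$.

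We have not determined the best factor in front of $\varepsilon^{-s}$ in Theorem 3.4.b, and our algorithmic claim concerns part (a) only.

## Appendix

*Proof (of Proposition 2.2).* Part (a) is the identity
$$\operatorname{dist}(T,U)=\max\{\langle f,T\rangle:\ f\in U^\perp,\ \|f\|\le1\}.$$
Part (b) follows from $\|A^{\otimes d}\|=\|A\|^d$. In (c), the map $A$ sends $\hat x$ to $(1,(x-a)/\rho)$. Moreover,
$$\|A(y_0,y)\|^2\le y_0^2+2\rho^{-2}(y_0^2+\|y\|^2),$$
so $\|A\|\le2/\rho$, and (b) applies. ∎

*Proof (of Proposition 2.4).* By definition, $\binom{s+d}{d}\le r<\binom{s+1+d}{d}$. The left side is at least $s+1$ and at least $((s+d)/d)^d$. The right side is at most $(d+1)^{s+1}$. Together with $\ln r=d\ln r^{1/d}\le dr^{1/d}$, this gives (a).

We now use $\binom{a+b}{a}\le(e(a+b)/a)^a$. With $a=d$ it gives $dr^{1/d}\le e(s+1+d)$, which proves (b) for $d\le L$. For $d\ge L$ we have $h=Lr^{1/L}\le2L$.

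For (c), take $a=s+1$ and put $y=L/(s+1)$. Since $L\le2+\log_2r$, we get
$$y\le\log_2(4e)+\log_2(1+yd/L)\le3.5+\log_2(1+y)+\log_2(1+d/L).$$
The claim follows from $\log_2(1+y)\le1+y/2$. ∎

*Proof (of Theorem 3.2).* Write $v^{\otimes d}=T+\zeta$, where $T$ is the orthogonal projection onto $U$. Then $\|T\|\le1$ and $\|\zeta\|\le(\alpha/5)^t$. Put $Z_j=(z_1,\dots,z_j)$, $\tau_j=\tau(Z_j)$ and $\zeta_j=\zeta[Z_j]$. Note that $\tau_0\le r$.

Call step $j$ *good* if either $\operatorname{dist}(v,W_j)\le\alpha$, or all of the following hold:
$$|\langle v,z_{j+1}\rangle|>\alpha\sqrt m,\qquad\tau_{j+1}\le9\tau_j,\qquad\|\zeta_{j+1}\|^2\le6m\|\zeta_j\|^2.\tag{2}$$

We first show that, conditionally on $Z_j$, step $j$ is good with probability at least $e^{-2m}$. We may assume $\operatorname{dist}(v,W_j)>\alpha$. Let $w$ be the unit vector along the projection of $v$ onto $W_j^\perp$. Write $z_{j+1}=\xi w+g$, where $\xi$ is standard normal and $g$ is an independent standard Gaussian in $W_j^\perp\cap w^\perp$. Then
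$$\langle v,z_{j+1}\rangle=\xi\operatorname{dist}(v,W_j).$$
Since $m\ge36$, the event $m\le\xi^2\le2m$ has probability at least
$$2(\sqrt2-1)\sqrt m\;e^{-m}/\sqrt{2\pi}\ \ge\ e^{-m}.$$
Condition on this event, which implies the first inequality of (2).

Because $w$ is orthogonal to $m$ leading eigenvectors, (1) gives $w^\top\Sigma(Z_j)w\le\tau_j/m$. The vector $g$ has mean zero, so cross terms vanish in expectation, and
$$\mathbb E\,\tau_{j+1}\le2m\,w^\top\Sigma(Z_j)w+\operatorname{tr}\Sigma(Z_j)\le3\tau_j.$$
Similarly, if $(b_i)$ is an orthonormal basis of $W_j^\perp\cap w^\perp$, then
$$\mathbb E\|\zeta_{j+1}\|^2\le2m\|\zeta_j[w]\|^2+\sum_i\|\zeta_j[b_i]\|^2\le2m\|\zeta_j\|^2.$$
By Markov's inequality, each of the last two inequalities of (2) fails with probability at most $1/3$. So step $j$ is good with probability at least $e^{-m}/3\ge e^{-2m}$.

Hence the steps $0,\dots,t-1$ are all good with probability at least $e^{-2mt}$. Suppose that this happens and that $\operatorname{dist}(v,W_j)>\alpha$ for all $j<t$. Then (2) holds at every step, and (1) yields
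$$(\alpha\sqrt m)^t<\|v^{\otimes d}[Z_t]\|\le\sqrt{\tau_t}+\|\zeta_t\|\le3^t\sqrt r+(6m)^{t/2}(\alpha/5)^t.$$
Both terms on the right are at most $(\alpha\sqrt m/2)^t$, by the choice of $m$ and because $\sqrt6/5<1/2$. This is a contradiction. ∎

*Proof (of Proposition 3.3).* We begin with (a), using the parameters of Algorithm 1. Let $\Omega$ be the set of unit vectors in $\mathcal C(U,10^{-3d})$. Since $\alpha/5=10^{-3}$, Theorem 3.2 applies to every $v\in\Omega$ with $t=t_0$. A uniform point of the ball of radius $2$ in $W_j$ lies within $\alpha$ of the projection of $v$ with probability at least $(\alpha/2)^m$. So each recorded point lies within $2\alpha$ of $v$ with probability at least $p$.

It follows that a $4\alpha$-separated subset of $\Omega$ has at most $1/p$ points. Fix a maximal one, $\Omega_0$. By the Chernoff bound, a given point of $\Omega_0$ has fewer than $pJ/2$ recorded points within $2\alpha$ with probability at most $e^{-pJ/8}\le p\beta$. With probability at least $1-\beta$, this happens for no point of $\Omega_0$.

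In that case, all recorded points within $2\alpha$ of $\Omega_0$ are kept in step 3. The output then covers $\Omega$ with radius $4\alpha+2\alpha+8\alpha<1/10$. The balls of radius $4\alpha$ around the output points are disjoint, and each contains at least $pJ/2$ recorded points. So the output always has at most $2/p=e^{O(h)}$ points.

For (b), we first note that all $a,x\in\mathbb B$ satisfy
$$1-\|a-x\|^2\le\langle v_a,v_x\rangle^2\le1-\|a-x\|^2/4.\tag{3}$$
Indeed, the sine of the angle between $\hat a$ and $\hat x$ is at most $\|\hat a-\hat x\|/\|\hat a\|\le\|a-x\|$. It also equals $\|\hat a\wedge\hat x\|/(\|\hat a\|\|\hat x\|)$, which is at least $\|a-x\|/2$.

We have $L\le t\rho^2\le2L$, and hence $t\le d$. Write $\chi(a)=\tau(v_a,\dots,v_a)$. Suppose that $\|a-x\|\le\rho$ for some $x\in\mathcal S(U,\delta)$. The unit tensor $v_x^{\otimes d}$ is within $\delta$ of $U$, so (1) and (3) give
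$$\sqrt{\chi(a)}\ge|\langle v_a,v_x\rangle|^t-\delta\ge e^{-t\rho^2}-\delta\ge e^{-2L}-e^{-3L}\ge e^{-3L}.$$
Thus the kept points still form a $\rho$-cover, and the final subset is a $9\rho$-cover.

Let $a_1,\dots,a_K$ be the final subset. By (3), the off-diagonal entries of the Gram matrix of the tensors $v_{a_k}^{\otimes t}$ have absolute value at most $e^{-8t\rho^2}\le e^{-8L}$. So its operator norm is at most $1+Ke^{-8L}$. View each $u_i$ as a linear map $E^{\otimes t}\to E^{\otimes(d-t)}$ of Frobenius norm one. Then
$$Ke^{-6L}\le\sum_k\chi(a_k)\le r(1+Ke^{-8L}).$$
Since $r\le e^L/2$, it follows that $K\le e^{7L}$. ∎

*Proof (of Theorem 3.4).* We first prove (a), with $c=c_0:=10^{-5}$. The procedures below call `coarse` a number of times polynomial in $M$ and $d$. We choose $\beta$ inverse polynomial, so that all calls succeed with probability at least $0.99$, and we assume that they do. The lengths of the lists do not depend on $\beta$.

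We claim that
$$\text{if }\delta\le(\rho/2000)^d,\text{ then Algorithm 2 turns a }\rho\text{-cover of }\mathcal S(U,\delta)\text{ into a }\rho/2\text{-cover.}\tag{4}$$
Let $x\in\mathcal S(U,\delta)$ be within $\rho$ of $a\in\mathcal L$, and put $y=(x-a)/\rho$. By Proposition 2.2.c, we have $y\in\mathcal S(U_{a,\rho},10^{-3d})$. So `coarse` returns a point $(w_0,w')=v_y+(\Delta_0,\Delta')$ with $\|(\Delta_0,\Delta')\|\le1/10$. Then $w_0\ge1/\sqrt2-1/10>0.6$, and
$$\|w'/w_0-y\|=\|\Delta'-\Delta_0y\|/w_0<1/2.$$
Projecting onto $\mathbb B$ does not increase the distance to $x$. This proves (4).

Suppose that $d\le2^{13}L$. Then $h=O(s+1)$ by Proposition 2.4. Start from the $1$-cover $\{0\}$ and apply `halve` while the radius exceeds $\varepsilon$. By (4), this yields an $\varepsilon$-cover with $(2/\varepsilon)^{O(s+1)}$ points.

Now suppose that $d>2^{13}L$. Then $h\le2L$, and $\theta_0:=\sqrt{2048L/d}<1/2$. We describe a subroutine which, for any subspace $U'$ of dimension at most $r$ and any $\theta\in[\theta_0,1]$, finds a $\theta$-cover of $\mathcal S(U',(\theta/32000)^d)$ with at most $e^{7L}$ points.

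It starts with $\{0\}$ and $\rho=1$. While $\rho>\theta$, it applies `halve` five times, thins the resulting $\rho/32$-cover, and replaces $\rho$ by $\rho/2$. The halvings are applied at radii at least $\rho/16>\theta/16$, so (4) applies. Proposition 3.3.b applies because $(\rho/32)^2\ge2L/d$ and $32000^{-d}\le e^{-3L}$. It leaves at most $e^{7L}$ points, with covering radius $9\rho/32\le\rho/2$. There are $O(\log d)$ rounds, and all intermediate lists have $e^{O(L)}$ points.

Put
$$q=\max\left(1,\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\theta_0)}\right\rceil\right),\qquad\theta=\varepsilon^{1/q}\ge\theta_0.$$
Suppose we have a $\rho$-cover of $\mathcal S(U,\delta)$ in $\mathbb B$, where $\rho=\theta^i$ and $i<q$. For each of its points $a$, run the subroutine on $U_{a,\rho}$. Map the results back by $y\mapsto a+\rho y$ and project them onto $\mathbb B$. Since
$$(2/\rho)^d\delta\le(2c_0\theta)^d\le(\theta/32000)^d,$$
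Proposition 2.2.c shows that we obtain a $\theta\rho$-cover.

After $q$ such steps we have an $\varepsilon$-cover with at most $e^{7Lq}$ points. Proposition 2.4.c gives $L=O((s+1)\log(1/\theta_0))$, so
$$Lq\le L+O(s+1)\log(1/\varepsilon).$$
This proves the size bound. In both cases, the time bound follows from Remark 4.1.

Next we prove (b), using Lemmas A.1 and A.3 below. Write $\mathcal S=\mathcal S(U,\delta)$, and take $c\le c_0/4$. There is a positive integer $D=O(s+1)$ such that, for all $a\in\mathbb B$ and $\rho\ge\varepsilon$, every $\varepsilon$-separated set $X\subseteq\mathcal S$ satisfies
$$|X\cap(a+\rho\mathbb B)|\le(8d\rho/\varepsilon)^D.\tag{5}$$
For $\rho\le1$, this follows by applying (a) to $U_{a,\rho}$ with accuracy $\varepsilon/(2\rho)$ and using $r\le(2d)^{s+1}$. For $\rho>1$, it follows from the case $a=0$, $\rho=1$.

Assume first that $\delta\le(c\varepsilon/(dr)^2)^d$. Let $X$ be a maximal $\varepsilon$-separated subset of $\mathcal S$. By Lemma A.1, $\mathcal S$ lies within $\varepsilon/4$ of a linear space $Y$ of dimension at most $r$. So the projection onto $Y$ shrinks distances in $X$ by a factor of at most two.

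Let the rows of a matrix $G$ be $2D$ independent standard Gaussians in $Y$, and put $\ell=2D+1$. Call $x\in X$ *bad* if $\|Gx\|^2>16\ell$, or if some other $x'\in X$ has
$$\|G(x-x')\|_\infty\le\varepsilon/(32d).$$
The first event has probability at most $1/16$. If $2^{i-1}\varepsilon<\|x-x'\|\le2^i\varepsilon$, the entries of $G(x-x')$ are independent with standard deviation at least $2^{i-2}\varepsilon$. So the displayed inequality has probability at most $(8d\,2^i)^{-2D}$. By (5), the point $x$ is bad with probability at most
$$\frac1{16}+\sum_{i\ge1}(8d\,2^i)^{-D}\le\frac3{16}.$$
By Markov's inequality, we can fix $G$ such that at most half of $X$ is bad and $\|G\|_F^2\le16\ell r$.

Put $A=G/(4\sqrt\ell)$ and $\eta=\varepsilon/(512d\sqrt\ell)$. Then $\|A\|\le\sqrt r$. The map $A$ sends the points that are not bad into the unit ball, at pairwise sup-norm distances exceeding $4\eta$. For these points $x$, form the vectors $\lambda(1,Ax)\in\mathbb R^\ell$, where $\lambda$ runs through $(\frac14+2\eta\mathbb Z)\cap[\frac14,\frac12]$.

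This gives at least $|X|/(16\eta)$ vectors, at pairwise sup-norm distances exceeding $\eta$. By Proposition 2.2.b, they lie in
$$\mathcal C\big((1\oplus A)^{\otimes d}U,\ r^{d/2}\delta\big).$$
Both $s+2$ and $\ell$ are $O(r)$. Hence $2d\sqrt{s+2}\,\sqrt r\,\delta^{1/d}\le\eta$ if the absolute constant $c$ is small enough. Lemma A.3 now yields
$$|X|\le16\eta\,(500d)^\ell(\eta\sqrt\ell)^{-s-1}\le16\,(500d)^\ell(512d/\varepsilon)^s=(2d)^{O(s+1)}\varepsilon^{-s}.$$
This is the second claim of (b).

Finally, assume only $\delta\le(c\varepsilon)^d$, and put $\rho=(dr)^2\varepsilon$. If $\rho\le1$, the bound just proved gives a $\rho$-cover inside $\mathcal S$ with $(2d)^{O(s+1)}\varepsilon^{-s}$ points. Otherwise $\{0\}$ is a $\rho$-cover. By (5), the part of $\mathcal S$ in each of these balls has an $\varepsilon$-cover with at most $(8d^3r^2)^D$ points. The first claim follows. ∎

*Proof (of Corollary 3.5).* Replace $c$ by $c/2$ in the hypotheses. The origin covers all points of norm at most $\varepsilon$. If $v\in\mathcal C(U,\delta)$ has larger norm, then $v/\|v\|\in\mathcal C(U,10^{-3d})$. So it lies within $1/10$ of a nonzero point of the coarse cover. Let $b$ be that point, normalized to length one. Then
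$$v=\lambda(b+y),\qquad y\perp b,\quad\|y\|\le1,\quad\varepsilon/2\le\lambda\le1.$$

Round $\lambda$ down to a multiple $\lambda_0\ge\varepsilon/2$ of $\varepsilon/4$. In an orthonormal basis beginning with $b$, we have $y\in\mathcal S(U,\delta/\lambda_0^d)$. Theorem 3.4 applies to this set with accuracy $\varepsilon/(2\lambda_0)\in[\varepsilon/2,1]$. If $\tilde y$ is the nearest point of the resulting cover, then
$$\|v-\lambda_0(b+\tilde y)\|\le\sqrt2\,\varepsilon/4+\varepsilon/2\le\varepsilon.$$

There are at most $4/\varepsilon$ values of $\lambda_0$ and $e^{O(h)}$ choices of $b$. By Proposition 2.4,
$$e^{O(h)}\le r^{O(1)}2^{O(s+1)}\le(2d)^{O(s+1)}.$$
Multiplying these counts gives all the claimed bounds. For part (a), each step is algorithmic. ∎

*Proof (of Corollary 4.2).* In case (a), the eigenvalue $\lambda_{r+1}(H)$ is zero. In case (b), put $r=\lfloor2^d/\gamma\rfloor$. Since $\operatorname{tr}H\le2^d$, we then have $\lambda_{r+1}(H)\le\gamma$.

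Let $U$ be spanned by $r$ leading eigenvectors of $\widehat H$, or let $U=\mathcal F$ if $r\ge\dim\mathcal F$. By Weyl's inequality, every unit vector $f\in U^\perp$ satisfies
$$\int f^2\,d\mu\le\lambda_{r+1}(\widehat H)+\gamma\le3\gamma.$$
So $|f(x)|\le(c\varepsilon)^d$ at each atom $x$ of mass at least $w$. By Proposition 2.2.a, these atoms lie in $\mathcal S(U,(c\varepsilon)^d)$, and Theorem 3.4.a applies. In case (b), we have $r^{1/d}=O(w^{-1/d}\varepsilon^{-2})$. ∎

It remains to prove the lemmas behind Theorem 3.4.b. In all three, $\dim U\le r$.

**Lemma A.1.** The set $\mathcal S(U,\delta)$ lies within $((r+1)\delta)^{1/d}$ of a linear space of dimension at most $r$.

*Proof.* We may assume that the set is nonempty. It suffices to prove the claim for the vectors $\hat x$, since we can then drop the first coordinate. Choose $x_0,\dots,x_r\in\mathcal S(U,\delta)$ to maximize the volume of the parallelepiped spanned by $\hat x_0,\dots,\hat x_r$. If this volume is zero, we are done.

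Otherwise, write $\Phi(x_j)=T_j+\zeta_j$ with $T_j\in U$ and $\|\zeta_j\|\le\delta$. The $T_j$ are linearly dependent. After renumbering, we have $\sum_ja_jT_j=0$ with $a_0=1$ and all $|a_j|\le1$.

Let $bw$ be the component of $\hat x_0$ orthogonal to $Y=\operatorname{span}(\hat x_1,\dots,\hat x_r)$, where $b>0$ and $\|w\|=1$. Then
$$b^d=\Big\langle w^{\otimes d},\sum_ja_j\Phi(x_j)\Big\rangle=\Big\langle w^{\otimes d},\sum_ja_j\zeta_j\Big\rangle\le(r+1)\delta.$$
By maximality, $\hat x$ lies within $b$ of $Y$ for every $x\in\mathcal S(U,\delta)$. ∎

Let $\omega_j$ be the volume of the $j$-dimensional unit ball, and put $\nu=2d\sqrt{s+2}\,\delta^{1/d}$.

**Lemma A.2.** If $U\subseteq\mathrm{Sym}^d(E)$ and $j=\dim E\ge s+1$, then
$$\operatorname{vol}_j\mathcal C(U,\delta)\le\omega_{s+1}\,\nu^{\,j-s-1}.$$

*Proof.* We use induction on $j$. The case $j=s+1$ is clear. For $j\ge s+2$, choose a subspace $E_0$ of dimension $s+2$. Since $\dim\mathrm{Sym}^d(E_0)=\binom{s+1+d}{d}>r$, there is a unit tensor $f\in\mathrm{Sym}^d(E_0)$ orthogonal to $U$.

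In an orthonormal basis of $E_0$, some entry of $f$ has absolute value at least $(s+2)^{-d/2}$. By Banach's theorem [1], the maximum of $|\langle f,w_1\otimes\dots\otimes w_d\rangle|$ over unit vectors is attained with $w_1=\dots=w_d$. So some unit vector $w$ has $|\langle f,w^{\otimes d}\rangle|\ge(s+2)^{-d/2}$.

On each line $y+\lambda w$, the form $f$ is a polynomial in $\lambda$ with leading coefficient $\langle f,w^{\otimes d}\rangle$. Thus $|f|\le\delta$ forces $\lambda$ to lie within $\sqrt{s+2}\,\delta^{1/d}$ of one of its $d$ complex roots. So the line meets $\mathcal C(U,\delta)$ in a set of length at most $\nu$.

Let $\Pi$ be the projection onto $w^\perp$. By Proposition 2.2.b, it maps $\mathcal C(U,\delta)$ into $\mathcal C(\Pi^{\otimes d}U,\delta)$. Fubini's theorem and the induction hypothesis complete the proof. ∎

**Lemma A.3.** Let $U\subseteq\mathrm{Sym}^d(\mathbb R^\ell)$, and let $\eta>0$ satisfy $\nu\le\eta\le\ell^{-1/2}$. A subset of $\mathcal C(U,\delta)$ whose pairwise sup-norm distances exceed $\eta$ has at most $(500d)^\ell(\eta\sqrt\ell)^{-s-1}$ points.

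*Proof.* Write $\mathcal C=\mathcal C(U,\delta)$. Take a grid of side $\eta$ with a uniformly random shift. Each closed cube of the grid contains at most one of the points. So it suffices to bound the expected number of cubes that meet $\mathcal C$.

For each such cube, choose a face $F$ of least dimension that meets $\mathcal C$, allowing the cube itself. Since $\mathcal C$ misses the relative boundary of $F$, this face contains a whole connected component of $\mathcal C\cap\operatorname{aff}F$. Charge the cube to that component. A point lies in at most $2^\ell$ cubes, so each component is charged at most $2^\ell$ times.

By Milnor's theorem [12], a subset of $\mathbb R^k$, $k\ge1$, defined by inequalities $f_i\ge0$ whose degrees sum to $g$ has at most $\frac12(g+2)(g+1)^{k-1}$ components. The set $\mathcal C$ is defined by two such inequalities, of degrees $2$ and at most $2d$. So each of its affine sections has at most $(2d+3)^\ell$ components.

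Each flat $\operatorname{aff}F$ arises by fixing the coordinates in some set $I$ at grid values. For given $I$, the expected number of these flats that meet $\mathcal C$ is
$$\eta^{-|I|}\operatorname{vol}_{|I|}(\pi_I\mathcal C),$$
where $\pi_I$ is the coordinate projection. By Proposition 2.2.b, Lemma A.2 and $\nu\le\eta$, this is at most $\omega_j\eta^{-j}$, where $j=\min(|I|,s+1)$.

Integrating $e^{-\pi\|y\|^2}$ over the ball of radius $\sqrt\ell$ in $\mathbb R^j$ gives $\omega_j\ell^{j/2}\le e^{\pi\ell}$. Since $\eta\sqrt\ell\le1$, we obtain
$$\omega_j\eta^{-j}\le e^{\pi\ell}(\eta\sqrt\ell)^{-s-1}.$$
There are $2^\ell$ sets $I$. So the expected number of cubes is at most $\big(4e^\pi(2d+3)\big)^\ell(\eta\sqrt\ell)^{-s-1}$, and $4e^\pi(2d+3)\le500d$. ∎
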